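# Beating 2/5 in Nearly Linear Time for Maximizing a Monotone Submodular Function Subject to a b-Matching Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a monotone submodular function over the $b$-matchings of a simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, in the value oracle model. Fujii (2015) obtained a $(2/5-\epsilon)$-approximation in $\mathrm O(b^3mn\log\frac1\epsilon)$ expected time. To our knowledge, the best ratio known in nearly linear time is the greedy ratio $1/3-\epsilon$.

We give a randomized algorithm that obtains a $0.404$-approximation in $\mathrm O(m\log^4m)$ time, both in expectation, for arbitrary vertex capacities. More generally, for every fixed integer $k\ge1$ and $\epsilon>0$, we obtain an $(\alpha_k-\epsilon)$-approximation in $\mathrm O(m\Delta^{k-1}+m\log^4m)$ time, where $\alpha_1>0.404$, $\alpha_2>0.435$, $\alpha_3>0.451$, and $\alpha_k>(k+1)/(2k+3)$ for all $k$. The hidden constants depend only on $k$ and $\epsilon$, but they are very large.

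## 1 Introduction

Many assignment problems with diminishing returns ask for a degree-constrained subgraph that maximizes a monotone submodular function. One example is the recommendation of links in a social network [5]. Since the graphs are large, it is natural to ask which approximation ratio is attainable within a given running time.

The greedy algorithm has ratio $1/3$ (see [3]). Its threshold version, due to Badanidiyuru, Vondrák [1], obtains $1/3-\epsilon$ in nearly linear time. We know of no better ratio in nearly linear time for graphs of unrestricted degree.

Better ratios come from local search. Feldman, Naor, Schwartz, Ward [7] showed that exchanges inserting up to $k$ edges give the ratio $k/(2k+1)-\epsilon$. Its limit $1/2$ is the best published ratio in polynomial time. Building on Pettie, Sanders [14] and Mestre [13], Fujii [9] accelerated the case $k=2$ by randomization and obtained $2/5-\epsilon$ in $\mathrm O(b^3mn\log\frac1\epsilon)$ expected time. The journal version [10] treats every $k$ in $\mathrm O(b^{k+1}\Delta^{k-1}m\log\frac1\epsilon)$ expected time.

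The problem has also been studied in restricted models. Hajiaghayi, Mittal, Monemizadeh, Yang [11] recently obtained the ratio $1/3.916$ in one streaming pass, and $1/3.978$ for matchings in dynamic graphs.

We improve the trade-off between time and ratio on simple graphs. Let

$$c_k=(k+1)(1-1/\mathrm e),\qquad \alpha_k=\tfrac12+c_k-\sqrt{c_k^2+\tfrac14}.$$

For fixed $k$ and $\epsilon$, our algorithm has expected ratio $\alpha_k-\epsilon$ and expected running time $\mathrm O(m\Delta^{k-1}+m\log^4m)$ (Theorem 5.1). In the following comparison, $\epsilon$ is fixed and omitted.

| Earlier ratio | Earlier time | New ratio | New time |
|---|---|---|---|
| $1/3$ [1] | nearly linear | $0.4047$ | $\mathrm O(m\log^4m)$ |
| $2/5$ [9, 10] | $\mathrm O(b^3m\Delta)$ | $0.4351$ | $\mathrm O(m\Delta+m\log^4m)$ |
| $3/7$ [10] | $\mathrm O(b^4m\Delta^2)$ | $0.4510$ | $\mathrm O(m\Delta^2+m\log^4m)$ |

Each new ratio also exceeds the earlier ratio of the next row, and the time no longer depends on $b$. The improvement is asymptotic, and we make no claim of practicality.

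The algorithm has two parts. One is a *sampled local search*. It keeps a bounded-degree set of *heavy* edges and uses long exchanges that contain at most $k$ other edges. It optimizes the value of a random sample of its matching, and it falls short when the optimum has much value outside the heavy edges.

The other is a *completion algorithm*, which recovers this shortfall on the vertices that the sample leaves free. Suppose that a fraction $\mu$ of the vertices is free. An optimal edge may have both ends free with probability only $\mu^2$. Nevertheless, we recover a fraction $(1-1/\mathrm e)\mu$ of the relevant marginal value, apart from a bounded-degree set of edges, which then become heavy.

The closest precedent for this structure is [11]. That paper also fills the vertices left free by a thinned, locally optimal matching, and it uses the stability of a rounding procedure under the deletion of two vertices. It also uses trimmed estimates and a reduction of capacities. Our proofs do not rely on its results.

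## 2 Preliminaries

### 2.1 Monotone Submodular Functions

For $f:2^E\to\mathbb R_{\ge0}$, write $f_A(S)=f(A\cup S)-f(A)$. We identify an element with its singleton. The function is *monotone* if $f_A(e)\ge0$ always holds, and a monotone function is *submodular* if $f_A(e)$ is nonincreasing in $A$. The objective $f$ has both properties and is normalized by $f(\emptyset)=0$.

Let $Z(t)$ be the random subset of $Z$ that contains each element independently with probability $t$. For monotone submodular $g$, the function $t\mapsto\mathbb E[g(Z(t))]$ is nondecreasing and concave [3].

Throughout, $\delta\le1/10$ is a positive constant with $1/\delta$ an integer, and $q=\delta^{-2}$. We also fix $\lambda\in[1/2,1)$ and put $\mu=1-\lambda$. The elements of $[q]=\{1,\dots,q\}$ are *colors*. The random set $J\subseteq[q]$ contains each color independently with probability $\lambda$, and is independent of everything else. For a set $Z$ of colored edges, $Z^j$ is its part of color $j$, and $Z^J=\bigcup_{j\in J}Z^j$.

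**Lemma 2.1.** Let $g$ be monotone submodular.

(a) Order a set $S$, and let $w(e)=g_{S_{<e}}(e)$, where $S_{<e}$ is the set of predecessors of $e$. Then $g(S')-g(\emptyset)\ge\sum_{e\in S'}w(e)$ for all $S'\subseteq S$, with equality for $S'=S$.

(b) For a fixed colored set $Z$, we have $\mathbb E[g(Z^J)]\le\mathbb E[g(Z(\lambda))]$.

(c) For fixed colored sets $Z,D$ and a fixed set $L$, we have $\mathbb E[g_{Z^J\cup L}(D\setminus D^J)]\ge\mu\,\mathbb E[g_{Z^J\cup L}(D)]$.

*Proof.* Part (a) follows by telescoping and submodularity.

For (b), concavity gives $\mathbb E[g(A\cup Z^j(\lambda))]\ge\lambda g(A\cup Z^j)+\mu g(A)$ for all $A$. Apply this to one color at a time.

For (c), let $\psi_j(J)=g_{Z^J\cup L\cup D^{[j-1]}}(D^j)$. The left side is at least $\sum_j\mathbb E[\mathbf 1(j\notin J)\psi_j(J)]$. Since $\psi_j$ is nonincreasing, this is at least $\mu\sum_j\mathbb E[\psi_j(J)]$, which is the right side. □

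### 2.2 b-matching Constraints

Let $G=(V,E)$ be a simple graph with positive integer capacities $b_v$. A *$b$-matching* is a set of edges with at most $b_v$ edges at each vertex $v$. We may assume that there are no isolated vertices, that $b_v\le\deg(v)$, and that $n\ge3$. Let $S^*$ be an optimal solution and assume $\mathrm{OPT}=f(S^*)>0$.

As in [9], evaluating $f$ on any set, feasible or not, takes unit time. So do real arithmetic and drawing a random variable from a standard distribution. From now on, $\mathrm O(\cdot)$ hides factors that depend only on $k$, $\delta$ and $\lambda$.

**Lemma 2.2.** In $\mathrm O(m)$ time we can construct a random instance with unit capacities on a simple graph with $\mathrm O(m)$ edges and maximum degree $\mathrm O(\Delta)$. Each of its matchings yields a $b$-matching of $G$ of the same value, and its expected optimum is at least $(1-3\delta)\mathrm{OPT}$.

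*Proof.* Let $\sigma=\delta^{-3}$, and replace each vertex $v$ by $b_v$ copies. If $b_v<2\sigma$, the copies form one group. Otherwise, divide them into groups of sizes between $\sigma$ and $2\sigma$. Each edge independently chooses a group at each of its ends, with probability proportional to size. Replace the edge by the complete bipartite graph between the two groups. The value of a set of new edges is the value of its projection to $E$, which defines a monotone submodular function. Only the last claim needs proof.

Consider the sample $S^*(1-\delta)$. Keep a sampled edge if each of its two groups is chosen by fewer other sampled edges than its size. The kept edges lift to a matching. At a vertex with one group, the condition always holds. For any other group, of size $s\ge\sigma$, the number of other sampled edges has mean at most $(1-\delta)s$ and variance at most $s$. By Chebyshev's inequality, the condition fails with probability at most $1/(\delta^2s)\le\delta$. Each edge of $S^*$ is therefore kept with probability at least $1-3\delta$, and Lemma 2.1(a) applies. □

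In Sections 3 and 4, all capacities are one.

## 3 The Sampled Local Search

As in [9, 13, 14], we repeatedly choose a random vertex and make the best exchange around it. We measure progress by an auxiliary function, following Filmus, Ward [8]. Using colors to make such a function exactly computable is an idea of Buchbinder, Feldman [2].

For $Z\subseteq E\times[q]$, let $\Phi(Z)=\mathbb E[f(Z^J)]$. This function is normalized, monotone and submodular, and it can be evaluated with $2^q$ queries.

The algorithm receives a set $H\subseteq E$ of maximum degree $\mathrm O(1)$. The edges of $H$ are *heavy*, and the others are *light*. The algorithm maintains a colored matching $Z$. A *piece* is a sequence of at most $\ell=1/\delta$ vertex-disjoint edges in which consecutive edges are joined by an edge of $Z$. A piece is *rooted at $u$* if one of its edges is incident to $u$ and at most $k-1$ of its other edges are light. To *apply* a piece with color $j$, we delete the edges of $Z$ that touch it and insert its edges with color $j$.

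**Algorithm 1** LocalSearch($H$)

1. $Z:=\emptyset$. Choose $I\in\{0,\dots,n/\delta-1\}$ uniformly at random.
2. Repeat $I$ times:
   - Choose a vertex $u$ uniformly at random.
   - Among all pieces rooted at $u$ and all colors, apply the pair that increases $\Phi(Z)$ most, if any pair increases it.
3. Return $Z$.

**Theorem 3.1.** Algorithm 1 runs in $\mathrm O(m\Delta^{k-1})$ expected time. For its output $Z$ and $R=Z^J$,

$$\mathbb E\Big[(1+\lambda)f(R)+\frac{\lambda}{k+1}f_{R\cup(S^*\cap H)}(S^*)\Big]\ge(\lambda-3\delta)\,\mathrm{OPT}.$$

*Proof.* Fix a colored matching $Z$, and let $\gamma_u\ge0$ be the increase of $\Phi$ when $u$ is chosen.

We first construct a multiset $\mathcal P$ of pieces contained in $S^*$, each with at most $k$ light edges, such that:

- each heavy edge of $S^*$ is in exactly $\ell(k+1)$ pieces;
- each light edge of $S^*$ is in at least $\ell k$ and at most $\ell(k+1)$ pieces;
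- each edge of $Z$ touches at most $(\ell+1)(k+1)$ pieces.

The union of $S^*$ and $Z$, with common edges doubled, consists of alternating paths and cycles. In each component, list the edges of $S^*$ in their order.

Suppose that the component is a cycle with at most $k$ light edges of $S^*$. If its list has length at most $\ell$, take the whole list $\ell(k+1)$ times. Otherwise, take every cyclic interval of length $\ell$ exactly $k+1$ times. The three conditions hold on this component.

In any other component, number the light edges of the list consecutively. On a cycle the numbering is cyclic. On a path we first add $k+1$ imaginary light edges at each end. The $i$th *run* consists of the real edges of the list strictly between light edges $i$ and $i+k+1$. A heavy edge is in $k+1$ runs, a light edge is in $k$ runs, and an edge of $Z$ touches at most $k+1$ runs. Index each run by consecutive integers, and take its nonempty intersections with all integer intervals of length $\ell$, with multiplicity. Each edge of the run is in $\ell$ of these, and an edge of $Z$ touches at most $\ell+1$ of them. This completes the construction.

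Fix a color $j$. Give the edges of $Z$ the weights of Lemma 2.1(a) for $\Phi$. Applying a piece $P$ with color $j$ increases $\Phi$ by at least $\Phi_Z(P\times\{j\})$ minus the weight of the deleted edges. To bound the first term, use Lemma 2.1(a) for $\Phi_Z$ on $S^*\times\{j\}$, with the heavy edges ordered first.

Root each piece of $\mathcal P$ at an end of one of its edges, choosing a light edge if there is one. Each vertex is the root of at most $\ell(k+1)$ pieces. Summing over $\mathcal P$ and dividing by $\ell(k+1)$, we get

$$\sum_u\gamma_u\ge\frac{k\,\Phi_Z(S^*\times\{j\})+\Phi_Z((S^*\cap H)\times\{j\})}{k+1}-(1+\delta)\Phi(Z).\tag{1}$$

For every $S\subseteq E$,

$$\Phi_Z(S\times\{j\})=\lambda\,\mathbb E[f_{R\cup Z^j}(S)]\ge\lambda\,\mathbb E[f_R(S)]-\lambda\,\mathbb E[f_R(Z^j)].$$

Moreover, $\sum_j\lambda\,\mathbb E[f_R(Z^j)]\le\sum_j\lambda\,\mathbb E[f_{Z^{J\cap[j-1]}}(Z^j)]=\Phi(Z)\le\mathrm{OPT}$.

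Average (1) over $j$. Using $f_R(S^*\cap H)=f_R(S^*)-f_{R\cup(S^*\cap H)}(S^*)$ and $f_R(S^*)\ge\mathrm{OPT}-f(R)$, we obtain

$$\sum_u\gamma_u\ge(\lambda-2\delta)\mathrm{OPT}-\mathbb E_J\Big[(1+\lambda)f(R)+\frac{\lambda}{k+1}f_{R\cup(S^*\cap H)}(S^*)\Big].$$

One step increases $\Phi$ by $\frac1n\sum_u\gamma_u$ in expectation, and $n/\delta$ steps increase it by at most $\mathrm{OPT}$ in total. Hence $\mathbb E[\sum_u\gamma_u]\le\delta\,\mathrm{OPT}$ at the random time $I$, which proves the inequality.

For the running time, build a piece outward from its edge at $u$. Each extension has $\mathrm O(1)$ heavy choices and $\mathrm O(\Delta)$ light choices, so a step takes $\mathrm O(\deg(u)\Delta^{k-1})$ time. The average degree is $2m/n$, and there are $\mathrm O(n)$ steps. □

## 4 The Completion Algorithm

This algorithm combines the continuous greedy method [3] with Rödl's nibble [15]. Its fractional steps adapt the parallel multiplicative weights method of Young [16] and its submodular versions [4, 6].

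### 4.1 The Algorithm

The input is an uncolored matching $Z$. Define

$$T=q/\delta^2,\qquad r=\lceil\delta^{-1}\ln\delta^{-1}\rceil,\qquad\Lambda=(2r+1)^2T^{2r}.$$

Choose $\xi>0$, depending only on $\delta$, such that $B=(1-\delta)/\xi$ is an integer and

$$16(r+1)\Lambda T^2\xi\le\delta.\tag{2}$$

A further constant $\eta\in(0,1)$ is chosen last, in Lemma 4.4. Put $p_t=1-t\xi$, and for $0\le t<B$ put

$$h_t=\ln(p_t/p_{t+1}),\qquad\rho_t=(1-\delta)q\xi/p_t^2.$$

Then $p_t\ge\delta$, $h_t\ge\xi/p_t$, $\max\{h_t,\rho_t\}\le T\xi\le\delta/4$, and $\sum_t\rho_t\le T$.

For a vector $x$ on $E\setminus Z$, let $x(v)$ be the sum of its entries at $v$. We call $x$ *spread* if $0\le x_e\le\eta$ for all $e$ and $x(v)\le1$ for all $v$. Given spread vectors $x^0,x^1,\dots$, put

$$\nu_{v,t}=\rho_tp_t\,x^t(v)/q,\qquad d_{v,t}=h_t-\nu_{v,t}\ge\delta\xi.$$

**The process.** A *cell* is the pair of ends of an edge of $Z$, or a single vertex not covered by $Z$. Give each cell an independent uniform color, which its vertices and its edge inherit. Initially all vertices are *alive* and $L_0=\emptyset$. An edge is *available* if its ends are alive and have the same color, which we call the color of the edge. Round $t$ is as follows.

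- Each edge $e\in E\setminus Z$ receives a Poisson number of *marks* with mean $\rho_tx_e^t$. Each vertex $v$ receives a Poisson number with mean $d_{v,t}$. All these numbers are independent.
- An alive vertex is *hit* by each of its own marks and by each mark on an available edge incident to it.
- Let $D_t$ be the set of available edges that have a mark which is the only hit at both ends. Put $L_{t+1}=L_t\cup D_t$. All hit vertices die.

Thus $L_t$ is a matching. Let $A_t=Z^J\cup L_t$. An edge is *open* at time $t$ if it is available at the start of round $t$ and its color is not in $J$.

**The estimates.** Suppose that $x^0,\dots,x^{t-1}$ are fixed. For $x\ge0$, let $Q(x)$ contain each edge $e\in E\setminus Z$ that is open at time $t$ independently with probability $1-\exp(-\rho_tx_e)$. Define

$$\Gamma(x)=\mathbb E[f_{A_t}(Q(x))],\qquad a_e(x)=\frac{\partial\Gamma}{\partial x_e}(x)=\rho_t\,\mathbb E[\mathbf 1(e\text{ open})f_{A_t\cup Q(x)}(e)].$$

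Each $a_e$ is nonnegative and nonincreasing in every coordinate. In particular, $\Gamma(2x)\le2\Gamma(x)$.

Let $\beta=1/\lceil q/(\mu\delta^3)\rceil$. To *estimate at $x$*, draw $N$ fresh independent copies of the first $t$ rounds, of $J$, and of $Q(2x)$. Here $N=\mathrm O(\log n)$ is a sufficiently large multiple of $1/\beta$. For each $e$, this gives $N$ samples of

$$Y_e=\rho_t\mathbf 1(e\text{ open})f_{A_t\cup Q(2x)}(e).$$

Discard the largest $\beta N$ samples, and let $\hat a_e$ be the sum of the others divided by $N$.

Let $f_{\max}=\max_ef(e)\le\mathrm{OPT}$ and $\tau=(\ln n)/\delta$. The *price* of $v$ is $y_v=\exp(\tau x(v))$. An edge is *saturated* if $x_e>\eta/2$.

**Algorithm 2** Direction($t$)

1. $x_e:=\delta\eta/n$ for all $e\in E\setminus Z$, and $\theta:=\rho_tf_{\max}$.
2. While $\theta>\delta\xi f_{\max}/(n\mathrm e^\tau)$, perform the following *pass*. Set $\theta:=\theta/(1+\delta)$ and $K:=E\setminus Z$, and repeat until $K$ is empty:
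   - Estimate at $x$.
   - Remove from $K$ all saturated edges and all edges $uv$ with $\hat a_{uv}<\theta(y_u+y_v)$.
   - Multiply $x_e$ by $1+\delta/\tau$ for all $e\in K$.
   - If $x(v)\ge1-\delta$ for some $v$, return $x$.
3. Return $x$.

The output is spread whatever the estimates are.

**Algorithm 3** Complete($Z$)

1. For $t=0,\dots,B-1$, let $x^t:=\text{Direction}(t)$.
2. Let $H'$ consist of $Z$ and all edges saturated in some $x^t$.
3. Run the process and draw $J$, with fresh randomness.
4. Return $M=Z^J\cup(L_B\setminus L_B^J)$ and $H'$.

The two parts of $M$ use vertices of different colors, so $M$ is a matching. The maximum degree of $H'$ is at most $1+2B/\eta=\mathrm O(1)$.

**Theorem 4.1.** Algorithm 3 runs in $\mathrm O(m\log^4n)$ time. With $Z(\lambda)$ sampled independently of $H'$,

$$\mathbb E[f(M)]\ge\mathbb E\big[f(Z(\lambda))+(1-1/\mathrm e)\,\mu\,f_{Z(\lambda)}(S^*\setminus H')\big]-20\delta\,\mathrm{OPT}.$$

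### 4.2 Properties of the Process

The main difficulty is that an edge might be valuable only when it is not open. We show that this essentially does not happen.

In this subsection, $x^0,x^1,\dots$ are arbitrary fixed spread vectors. The letter $C$ denotes constants that depend only on $\delta$, and in particular not on $\eta$. Let $X$ be a union of cells with $|X|\le4r+4$. The *process on $G-X$* is obtained by deleting $X$ and keeping the means of the marks on all remaining edges and vertices.

**Lemma 4.2.** Let $w\in[0,\eta]^V$ with $\|w\|_1\le1$, and let $j$ be a color. In the process on $G-X$, let $S_t(w,j)$ be the total $w$-weight of the vertices of color $j$ that are alive at time $t$. Then

$$\mathbb E\,\big|S_t(w,j)-p_t\|w\|_1/q\big|\le C\sqrt\eta.$$

*Proof.* Let $\varepsilon_t$ be the supremum of the left side over $w$ and $j$. Cells have independent colors and weight at most $2\eta$, so $\varepsilon_0\le|X|\eta+\sqrt{2\eta}$.

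For a vertex $v$, define the vector $w^{v,t}$ by $w^{v,t}_z=x^t_{vz}$, with zero where there is no such entry. Because $G$ is simple, this vector satisfies the hypotheses of the lemma. Condition on the state at time $t$. An alive vertex $v$ of color $j$ survives the round with probability $\exp(-d_{v,t}-\rho_tS_t(w^{v,t},j))$. This differs from $\mathrm e^{-h_t}=p_{t+1}/p_t$ by at most

$$\rho_t\,\big|S_t(w^{v,t},j)-p_tx^t(v)/q\big|.$$

The survival events of two vertices share only the marks on the edge between them, so their covariance is at most $\rho_t\eta$. Hence the conditional variance of $S_{t+1}(w,j)$ is at most $(1+\rho_t)\eta$. It follows that

$$\varepsilon_{t+1}\le(1+\rho_t)\varepsilon_t+\sqrt{(1+\rho_t)\eta}.$$

The number of rounds depends only on $\delta$, which proves the lemma. □

Fix a time $t$. The *inner data* are the colors of $X$ and the marks in rounds $s<t$ on the vertices of $X$ and on the edges within $X$. The *ideal experiment* has three independent parts:

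- the inner data;
- a run of the process on $G-X$;
- independent Poisson variables $n_{v,s}$ with means $\nu_{v,s}$, for $v\in X$ and $s<t$.

**Lemma 4.3.** Given any value of the inner data, the process and the ideal experiment can be coupled so that the following hold with probability at least $1-C\sqrt\eta$.

(i) Outside $X$, the colors, the alive vertices and the edges of $L_s$ agree for all $s\le t$.

(ii) Each $v\in X$ that is alive at the start of round $s<t$ is hit exactly $n_{v,s}$ times in that round through edges leaving $X$.

*Proof.* We begin with a fact about Poisson vectors. Let $\omega$ and $\zeta$ be independent vectors of independent Poisson variables, with means $d_z\ge d$ and $c_z$, respectively. Write $|\zeta|=\sum_z\zeta_z$. Then the total variation distance satisfies

$$d_{\rm TV}\big((|\zeta|,\omega+\zeta),(|\zeta|,\omega)\big)\le\sqrt{\|c\|_1\|c\|_\infty/d}.\tag{3}$$

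To see this, assume $c\ne0$, and add to $\omega$ one unit at a coordinate drawn from $\pi=c/\|c\|_1$. The likelihood ratio with respect to $\omega$ is $\sum_z\pi_z\omega_z/d_z$. It has mean one and variance at most $\|\pi\|_\infty/d$. Thus one unit changes the law by at most $\sqrt{\|\pi\|_\infty/d}$, and $i$ independent units change it by at most $i$ times as much. Averaging over $i=|\zeta|$ gives (3).

Use the same outside colors in both experiments, and suppose that they agree up to the start of round $s$. Use the same marks on the edges of $G-X$. Let $\omega$ be the vector of vertex marks outside $X$. For an alive $v\in X$, let $\zeta^v$ count the marks on the available edges from $v$ to each vertex outside $X$. Its means are at most $\rho_s\eta$. Their sum is $\rho_sS_s(w^{v,s},j_v)\le\rho_s$, where $j_v$ is the color of $v$.

Outside $X$, the real round acts exactly as a round on $G-X$ with vertex marks $\omega+\sum_v\zeta^v$. Apply (3) once for each $v$. At a cost of $|X|\rho_s\sqrt{\eta/(\delta\xi)}$ in total variation, we may replace these vertex marks by $\omega$, which is independent of the counts $|\zeta^v|$.

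Replacing $|\zeta^v|$ by $n_{v,s}$ costs at most the difference of their means. By Lemma 4.2, this difference has expectation at most $C\sqrt\eta$ in the ideal experiment. Summing over $v$ and $s$ finishes the proof. □

**Lemma 4.4.** If $\eta$ is small enough in terms of $\delta$ and $\mu$, then for every $uv\in E\setminus Z$, every $t<B$, and every nonincreasing $\varphi:2^E\to[0,1]$,

$$\mathbb E[\mathbf 1(uv\text{ open at time }t)\,\varphi(A_t)]\ge\frac{\mu p_t^2}{q}\big(\mathbb E[\varphi(A_t)]-4\delta\big).$$

*Proof.* The color of $u$ is shared by a whole alternating path of $Z\cup L_t$, and likewise for $v$. We isolate these paths with Lemma 4.3. Only rounds $s<t$ are considered.

A *chain from $u$* is a set $\{e_1,\dots,e_i\}\subseteq E\setminus Z$, possibly empty, such that $z_1,e_1,\dots,z_i,e_i$ is a simple path starting at $u$ for some $z_1,\dots,z_i\in Z$. A *shape* is a matching $F$ that avoids $u$ and $v$ and is a disjoint union of a chain from $u$ and a chain from $v$. Let $X_F$ be the union of the cells that meet $u$, $v$ or $F$. Then $|X_F|\le2|F|+4$.

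The probability that all edges of $F$ are marked is at most

$$\pi(F)=\prod_{e\in F}\sum_s\rho_sx^s_e.$$

The vertex at which a chain continues is determined by its previous edges, and $\sum_s\rho_sx^s(z)\le T$ for each vertex $z$. Hence the sum of $\pi(F)$ over all shapes with $|F|\le2r$ is at most $\Lambda$.

Delete from $L_t$ the edges at $u$ and $v$, and add $Z$. Let $F^*$ be the set of edges of $L_t$ in the components of $u$ and $v$ in this graph. It is a shape. For a shape $F$, let $\mathcal U_F$ be the event that the following conditions hold.

1. Each edge of $F$ has ends of equal color and receives exactly one mark. No other edge within $X_F$ is marked.
2. If $e\in F$ is marked in round $s$, its ends are not hit by vertex marks or through edges leaving $X_F$ in any round up to and including $s$.
3. No vertex of $X_F\setminus\{u,v\}$ that is uncovered by $F$ is hit through an edge leaving $X_F$.

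On $\mathcal U_F$ we have $F\subseteq L_t$, and no other edge of $L_t$ meets $X_F\setminus\{u,v\}$. Therefore $F^*=F$, and the events $\mathcal U_F$ are disjoint.

*Step 1.* We show that

$$\sum_{|F|\le2r}\Pr[\mathcal U_F]\ge1-3\delta-C\sqrt\eta.\tag{4}$$

If $|F^*|>2r$, then $L_t$ contains a chain with exactly $r$ edges from $u$ or from $v$. Fix such a chain $F$, and apply Lemma 4.3 to its $r+1$ cells. For $F\subseteq L_t$, these cells must have one color. Also, each $e\in F$ must be marked in some round $s$ before which its ends had no vertex marks and no hits from outside. In the ideal experiment, a vertex $z$ meets the latter condition with probability $\exp(-\sum_{s'<s}(d_{z,s'}+\nu_{z,s'}))=p_s$. Thus

$$\Pr[F\subseteq L_t]\le\prod_{e\in F}\sum_s\frac{\rho_sp_s^2}{q}x_e^s+C\sqrt\eta\,\pi(F).$$

Since $\rho_sp_s^2/q\le\xi$, the products sum to at most $(B\xi)^r=(1-\delta)^r\le\delta$ over the chains from one vertex. Hence $\Pr[|F^*|>2r]\le2\delta+C\sqrt\eta$.

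Next, suppose that $F^*=F$ with $|F|\le2r$, but $\mathcal U_F$ fails. All edges of $F$ are marked and have ends of equal color. If condition 1 fails, there is an additional mark on an edge within $X_F$. This has probability at most $\pi(F)|X_F|^2T\eta$. If condition 1 holds, so does condition 2, because $F\subseteq L_t$.

If condition 3 fails, an uncovered vertex is hit in some round $s$ through an edge $e$ leaving $X_F$. This edge does not enter $L_t$, since otherwise it would belong to $F^*$. So in round $s$ there is a second mark on an end of $e$ or on an edge at an end of $e$. None of these edges is in $F$. The probability is therefore at most

$$\pi(F)\,|X_F|\sum_s\rho_s\cdot2(\rho_s+h_s)\le16(r+1)T^2\xi\,\pi(F).$$

Summing over $F$ and using (2) proves (4).

*Step 2.* Fix a shape $F$ with $|F|\le2r$. Let $\mathcal V_F$ be the event that $\mathcal U_F$ holds and $uv$ is open. Let $A^{\rm out}$ be the set of edges of $A_t$ disjoint from $X_F$. On $\mathcal U_F$ we have $A_t\supseteq F\cup A^{\rm out}$. On $\mathcal V_F$, the vertices $u,v$ are unmatched in $L_t$ and all of $X_F$ has one color outside $J$. Hence $A_t=F\cup A^{\rm out}$ on $\mathcal V_F$.

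Define $\mathcal U'_F$, $\mathcal V'_F$ and $A'^{\rm out}$ in the ideal experiment for $X_F$ by the same rules, with the variables $n_{z,s}$ as the hits from outside. Put $\varphi'=\varphi(F\cup A'^{\rm out})$.

The event $\mathcal U'_F$ is independent of $J$ and of the outside run. It does not involve the vertex marks of $u,v$ or their hits from outside. Given $\mathcal U'_F$, the one or two components of $F\cup Z$ on $X_F$ have independent uniform colors. Consequently,

$$\mathbb E[\mathbf 1(\mathcal V'_F)\varphi']\ge\Pr[\mathcal U'_F]\,\frac{p_t^2}{q^2}\sum_j\mathbb E[\mathbf 1(j\notin J)\varphi']\ge\frac{\mu p_t^2}{q}\,\mathbb E[\mathbf 1(\mathcal U'_F)\varphi'].$$

The last inequality holds because $\varphi'$ is nonincreasing in $J$ for each fixed outside run.

All these events require every edge of $F$ to be marked, which is a condition on the inner data. Lemma 4.3 therefore transfers the inequality to the real process with error $C\sqrt\eta\,\pi(F)$. Since $\varphi$ is nonincreasing, we get

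$$\mathbb E[\mathbf 1(\mathcal V_F)\varphi(A_t)]\ge\frac{\mu p_t^2}{q}\,\mathbb E[\mathbf 1(\mathcal U_F)\varphi(A_t)]-C\sqrt\eta\,\pi(F).$$

Sum over $F$ and use (4). As $p_t\ge\delta$, the lemma follows for small enough $\eta$. □

### 4.3 Proof of Theorem 4.1

*Accuracy of the estimates.* Each call of Algorithm 2 makes $\mathrm O(\log n)$ passes. An edge becomes saturated after $\mathrm O(\log^2n)$ multiplications, so a pass has $\mathrm O(\log^2n)$ iterations. Thus $\mathrm O(m\log^3n)$ values $\hat a_e$ are computed in total.

Let $\hat S(z)$ be the fraction of the samples of $Y_e$ that exceed $z$. Then $\hat a_e=\int_0^\infty\max\{\hat S(z)-\beta,0\}\,dz$. The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that

$$\Pr\Big[\sup_z\big|\hat S(z)-\Pr[Y_e>z]\big|>\beta\Big]\le2\exp(-2N\beta^2).$$

Hence, for a suitable $N=\mathrm O(\log n)$, with probability at least $1-\delta$ all estimates satisfy

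$$\mathbb E[\min\{Y_e,c\}]-2\beta c\ \le\ \hat a_e\ \le\ a_e(2x)\qquad\text{for all }c\ge0.\tag{5}$$

Fix an outcome of the estimates for which (5) holds. This fixes all $x^t$, the set $H'$, and $O=S^*\setminus H'$. Define

$$W_t=\mathbb E[f_{A_t}(O)]\le\mathrm{OPT},\qquad g_t=\mathbb E[f_{A_t}(D_t\setminus D_t^J)].$$

We prove that

$$g_t\ge\xi\,(\mu W_t-15\delta\,\mathrm{OPT}).\tag{6}$$

*The estimates on $O$.* Order $O$ and put $w_o(S)=f_{S\cup O_{<o}}(o)$. This is nonincreasing in $S$, and $\sum_ow_o(S)=f_S(O)$. Every vector $x$ in Direction($t$) satisfies $x\le x^t$. By (5) with $c=\rho_tw_o(\emptyset)$, every estimate for $o\in O$ in this call is at least

$$\underline a_o=\rho_t\,\mathbb E[\mathbf 1(o\text{ open})\,w_o(A_t\cup Q(2x^t))]-2\beta\rho_tw_o(\emptyset).$$

For any sets $A,Q$, the differences $w_o(A)-w_o(A\cup Q)$ are nonnegative and sum to at most $f_A(Q)$. Apply Lemma 4.4 to $\varphi=w_o/w_o(\emptyset)$ for each $o$ with $w_o(\emptyset)>0$. For $\underline a=\sum_o\underline a_o$, we obtain

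$$\begin{aligned}\underline a&\ge(1-\delta)\mu\xi\,(W_t-4\delta\,\mathrm{OPT})-\rho_t\Gamma(2x^t)-2\beta\rho_t\mathrm{OPT}\\&\ge\mu\xi\,(W_t-7\delta\,\mathrm{OPT})-\delta\,\Gamma(x^t).\end{aligned}\tag{7}$$

The second line uses $\beta\rho_t\le\delta\mu\xi$ and $2\rho_t\le\delta$.

*The value of the direction.* We claim that

$$\Gamma(x^t)\ge(1-5\delta)\,\underline a-\delta\xi\,\mathrm{OPT}.\tag{8}$$

We may assume $\underline a>0$. Let $P=\sum_vy_v$. No edge of $O$ is ever saturated, and prices only increase. Thus $\underline a_{uv}\le\theta(y_u+y_v)$ for all $uv\in O$ at the end of each completed pass. The same holds initially. Since $O$ is a matching, $\underline a\le\theta P$ at these times, and $\underline a\le(1+\delta)\theta P$ at all times.

If the algorithm returns in line 3, then $\underline a\le\theta n\mathrm e^\tau\le\delta\xi\,\mathrm{OPT}$, and (8) holds.

Otherwise, consider an update from $x$ to $x'$ that changes $P$ to $P'$. We have $x'\le2x$ and $\tau(x'(v)-x(v))\le\delta$. By (5),

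$$\Gamma(x')-\Gamma(x)\ge\theta\sum_vy_v\,(x'(v)-x(v))\ge\frac{\theta\,(P'-P)}{(1+\delta)\tau}\ge\frac{\underline a\,(\ln P'-\ln P)}{(1+\delta)^2\tau}.$$

Initially $\ln P\le\ln n+\delta\tau=2\delta\tau$, and finally $\ln P\ge(1-\delta)\tau$. Summing over the updates gives (8).

*The value of the round.* Condition on $J$ and the state at time $t$, and order the open edges. Let $Q$ be the set of open edges marked in round $t$. It has the law of $Q(x^t)$ and contains $D_t\setminus D_t^J$. By Lemma 2.1(a),

$$f_{A_t}(D_t\setminus D_t^J)\ge\sum_{e\text{ open}}\mathbf 1(e\in D_t)\,f_{A_t\cup Q_{<e}}(e).$$

For an open edge $e$,

$$\Pr[e\in D_t]\ge\rho_tx_e^t\,\mathrm e^{-2(\rho_t+h_t)}\ge(1-\delta)\Pr[e\in Q].$$

Conditioning on $e\in D_t$ changes $Q_{<e}$ only by deleting the edges adjacent to $e$, which cannot decrease the marginal value of $e$. Hence $g_t\ge(1-\delta)\Gamma(x^t)$. By (7) and (8), $(1+\delta)\Gamma(x^t)\ge\xi(\mu W_t-13\delta\,\mathrm{OPT})$. These two bounds give (6).

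*Summing the rounds.* Let $G_t=\sum_{s<t}g_s$. The process is independent of $J$, so Lemma 2.1(c) gives $\mathbb E[f_{A_s}(D_s)]\le g_s/\mu$. Therefore $W_t\ge W_0-G_t/\mu$, and (6) yields

$$G_{t+1}-G_t\ge\xi\,(\mu W_0-15\delta\,\mathrm{OPT}-G_t).$$

Put $\kappa=(1-1/\mathrm e)\mu$. Since $(1-\xi)^B\le\mathrm e^{\delta-1}\le1/\mathrm e+\delta$, we get $G_B\ge\kappa W_0-16\delta\,\mathrm{OPT}$.

Define

$$\psi(S)=f(S)+\kappa f_S(O)=(1-\kappa)f(S)+\kappa f(S\cup O).\tag{9}$$

This function is nonnegative, monotone and submodular, and it is at most $2\,\mathrm{OPT}$ on subsets of $Z$. By submodularity,

$$\mathbb E[f(M)]\ge\mathbb E[f(A_0)]+G_B\ge\mathbb E[\psi(A_0)]-16\delta\,\mathrm{OPT}.$$

Given $J$, the set $A_0$ has the law of $Z(|J|/q)$. Concavity and monotonicity give $\mathbb E[\psi(Z(s))]\ge\min\{1,s/\lambda\}\,\mathbb E[\psi(Z(\lambda))]$ for $s\in[0,1]$. Also, $\mathbb E\big||J|/q-\lambda\big|\le\delta/2\le\delta\lambda$. Hence $\mathbb E[\psi(A_0)]\ge\mathbb E[\psi(Z(\lambda))]-2\delta\,\mathrm{OPT}$. The event that (5) fails costs at most another $2\delta\,\mathrm{OPT}$, which proves the inequality of the theorem.

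*Running time.* One simulation has a constant number of rounds and takes $\mathrm O(m)$ time. With linear-time selection for the discarded samples, an iteration of Algorithm 2 takes $\mathrm O(mN)=\mathrm O(m\log n)$ time. There are $\mathrm O(\log^3n)$ iterations in total. □

## 5 The Combined Algorithm

Theorem 3.1 loses value on the light edges of the optimum. Theorem 4.1 recovers it, except on $H'$. We therefore declare $H'$ heavy and repeat.

We choose $\lambda$ so that the loss and the recovery cancel. Let $\lambda\in(0,1)$ be the solution of $\lambda=c_k(1-\lambda^2)$. Equivalently,

$$\kappa=(1-1/\mathrm e)(1-\lambda)=\frac{\lambda}{(k+1)(1+\lambda)}.\tag{10}$$

The number $\alpha=\lambda/(1+\lambda)<1/2$ satisfies $\alpha(1-\alpha)=c_k(1-2\alpha)$, so $\alpha=\alpha_k$.

At $\lambda_0=(k+1)/(k+2)$ we have $c_k(1-\lambda_0^2)=\lambda_0(1-1/\mathrm e)\frac{2k+3}{k+2}>\lambda_0$. Hence $\lambda>\lambda_0\ge2/3$ and $\alpha_k>(k+1)/(2k+3)$.

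**Algorithm 4** Combined Algorithm

1. Reduce to unit capacities by Lemma 2.2, and set $H_1:=\emptyset$.
2. For $i=1,\dots,1/\delta$:
   - $Z_i:=\text{LocalSearch}(H_i)$.
   - $(M_i,H'_i):=\text{Complete}(Z_i)$, ignoring the colors of $Z_i$.
   - $H_{i+1}:=H_i\cup H'_i$.
3. Return the $b$-matching corresponding to the most valuable $M_i$.

**Theorem 5.1.** Fix an integer $k\ge1$ and $\epsilon\in(0,1)$, and let $\delta=1/\lceil27/\epsilon\rceil$. For every simple graph, all vertex capacities, and every nonnegative monotone submodular function given by a value oracle, Algorithm 4 returns a $b$-matching of expected value at least $(\alpha_k-\epsilon)\mathrm{OPT}$. Its expected running time is $\mathrm O(m\Delta^{k-1}+m\log^4m)$, where the hidden constant depends only on $k$ and $\epsilon$.

*Proof.* We first work in the reduced instance. Let $R_i=Z_i^J$, with the colors given by the local search and an independent set $J$. Apply Theorem 4.1, and then Lemma 2.1(b) to the function (9). Since $H_i'\subseteq H_{i+1}$,

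$$\mathbb E[f(M_i)]\ge\mathbb E\big[f(R_i)+\kappa f_{R_i}(S^*\setminus H_{i+1})\big]-20\delta\,\mathrm{OPT}.$$

Let $u_i=f(S^*\cap H_{i+1})-f(S^*\cap H_i)\ge0$. By submodularity,

$$f_{R_i\cup(S^*\cap H_i)}(S^*)\le f_{R_i}(S^*\setminus H_{i+1})+u_i.$$

Divide the inequality of Theorem 3.1 by $1+\lambda$ and use (10). Together with the last two displays, this gives

$$\mathbb E[f(M_i)]\ge(\alpha_k-23\delta)\,\mathrm{OPT}-\mathbb E[u_i].$$

The numbers $u_i$ sum to at most $\mathrm{OPT}$. Averaging over the $1/\delta$ iterations shows that the best $M_i$ has expected ratio at least $\alpha_k-24\delta$. By Lemma 2.2, the expected ratio in the original instance is at least $\alpha_k-27\delta\ge\alpha_k-\epsilon$.

There are $\mathrm O(1)$ iterations, so every $H_i$ has maximum degree $\mathrm O(1)$. The running time follows from Lemma 2.2 and Theorems 3.1 and 4.1. □

Since $\alpha_1=0.4047\ldots$, taking $k=1$ and $\epsilon=0.0007$ gives a $0.404$-approximation in $\mathrm O(m\log^4m)$ time, both in expectation.

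## 6 Conclusion

On simple graphs with arbitrary capacities, a ratio above $2/5$ is attainable in nearly linear time. For every fixed $k$, the ratio of local search with $k+1$ inserted edges can be exceeded in $\mathrm O(m\Delta^{k-1}+m\log^4m)$ expected time.

Our ratios remain below $1/2$, and we do not know whether $1/2-\epsilon$ is attainable in nearly linear time. The completion algorithm needs the total fractional value between two vertices to be small, so our proof does not cover multigraphs. It also remains open to obtain these ratios with a polynomial dependence on $1/\epsilon$.
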